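\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[sort,numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,times,algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{defin}[thm]{Definition}
\DeclareMathOperator{\ld}{ld}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\pmo}{\{-1,1\}}
\newcommand{\Q}{\mathcal{Q}}

\title{Learning Linear Models in Polylogarithmically Many Rounds\\ Needs Quasi-Polynomial Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a trade-off between the amount of data and the number of parallel rounds needed to learn a linear model in dimension $d$. Each processor holds a small chunk of examples and communicates somewhat fewer bits than one example contains. Its computational power is unlimited. We show that polynomially many such processors need $d^{\Omega(1)}$ rounds to match the risk of a support vector machine up to $1/d$, and that polylogarithmically many rounds require $d^{\Omega(\log d/\log\log d)}$ processors and examples. The bound is unconditional and holds even if the learner may output an arbitrary non-linear predictor. For learners that output a linear model it also holds on noise-free data with a margin, and hence for logistic regression. Both bounds extend to statistical query algorithms with almost exponentially many queries and to locally private protocols. In these models, this gives a negative answer to the question whether regularised risk minimisation can be carried out by polynomially many processors in polylogarithmic time.
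\end{abstract}

\section{Introduction}
This paper shows that, for a broad class of parallel algorithms, fast learning of linear models has to be paid for with a super-polynomial amount of data. Our starting point is the Radon machine of \citet{kamp}. It reduces the runtime of regularised risk minimisation to polylogarithmic, provided that the dimension is polylogarithmic in the sample complexity, and it uses quasi-polynomially many processors and examples to do so. Its authors ask whether polylogarithmic time can be reached in general, and with only polynomially many processors. \citet{long} posed the corresponding problem for half-spaces with a margin.

To make the question precise, consider an unknown distribution over examples $(x,y)\in\pmo^d\times\pmo$ and a loss function $\ell$. The \emph{regret} of a predictor $f\colon\pmo^d\to\R$ is
\begin{equation}\label{eq:regret}
\Q(f)=\E\,\ell(f(x),y)-\min_{\|w\|_2\le1}\E\,\ell(\langle w,x\rangle,y)\enspace.
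\end{equation}
We are mainly interested in the \emph{hinge loss} $(1-yf(x))_+$ of support vector machines and in the \emph{absolute loss} $|y-f(x)|$. For both, a sequential learner achieves regret $1/d$ with time and data polynomial in $d$. A learner is \emph{proper} if its output is an affine function, and \emph{improper} if there is no such restriction. A lower bound for improper learners shows that the prediction task itself is sequential, whatever model class is used for it.

A \emph{protocol} has $c$ processors, each holding a \emph{chunk} of $m$ independent examples. In each of $R$ \emph{rounds}, the processors simultaneously write messages on a shared board. A message is an arbitrary function of the writer's chunk and of the board so far. Its length, which may be zero, is determined by the board, and every processor writes at most $B\ge1$ bits in total. The output is an arbitrary function of the final board. Private and public coins are allowed. We assume $mB\le d^{1-\eta}$ for an arbitrarily small constant $\eta>0$. Some restriction of this kind is needed, since with $B=d+1$ every processor could publish an example in the first round.

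Our main result is that a protocol with $c\ge d$ and $R\ge\ld^7d$ can achieve hinge regret $1/d$ only if
\[
\ld c\cdot\ld R\ >\ \frac{\eta}{250}\,\ld^2d\enspace,
\]
where $\ld$ is the binary logarithm. This holds for improper learners and rests on no complexity assumption. Thus polynomially many processors need polynomially many rounds, and polylogarithmically many rounds need quasi-polynomially many processors. For proper learners we prove the same bound on noise-free data with a margin. We also prove both bounds for statistical query algorithms, where $c$ is replaced by the inverse tolerance and the number of queries may be as large as $2^{d^{1-\eta}}$. Additional computation is therefore no substitute for the additional data.

Earlier lower bounds for linear models either allow just one round of interaction~\citep{daniely,dagan}, or let the algorithm see the data only through a weak learner or through local information about the objective~\citep{long,smith}. Our protocols may evaluate any statistic, including high moments of adaptively reweighted data. The hard distributions hide their signal in rare examples that form a chain. In Section~\ref{sec:chains} we show that a protocol uncovers only one link of such a chain per round. In Section~\ref{sec:complexity} we construct chains from which a linear model profits along their entire length. Section~\ref{sec:discussion} discusses consequences and limitations, and Section~\ref{sec:related} reviews related work and the origin of our tools.

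\section{From Hidden Signs to Hidden Chains}\label{sec:chains}
We arrange the coordinates in $L$ \emph{layers}. Each layer consists of $N$ \emph{cells}, and each cell of $D$ coordinates. If $LND<d$, the remaining coordinates are constantly $1$ and are ignored from now on. For the content $\xi\in\pmo^D$ of a cell let
\[
g(\xi)=\frac1{\sqrt D}\sum_{a=1}^D\xi_a\qquad\text{and}\qquad\psi(\xi)=\sin g(\xi)\enspace.
\]
For $z\in[-1,1]^{L\times N}$, let $U_z$ be the distribution on $\pmo^{LND}$ with density $\prod_{j,i}(1+z_{ji}\psi(\xi_{ji}))$ relative to the uniform distribution. This is a probability density because $\psi$ is odd and bounded by one. The cells are independent under $U_z$, and $z_{ji}$ is the \emph{bias} of cell $i$ in layer $j$.

Let $(z,y)$ be a random pair of biases and a label, and let $v=(v_1,\dots,v_L)\in\pmo^{LND}$ be a \emph{key}, with one part per layer. An example is generated by drawing $(z,y)$, then $\xi\sim U_z$, and returning $(x,y)$ with $x=\xi\odot v$, the coordinate-wise product. We denote its distribution by $P_v$. Let $P_{v,t}$ be the distribution obtained by overwriting the layers $t+1,\dots,L$ with uniform bits or, equivalently, by setting their biases to zero. It depends on the key only through $v_1,\dots,v_t$. We write $P\varphi$ for the expectation of $\varphi$ under $P$, and $z_S=\prod_{(j,i)\in S}z_{ji}$ for a set $S$ of cells.

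\begin{defin}\label{def:chain}
A finitely supported random pair $(z,y)\in[-1,1]^{L\times N}\times\pmo$ is a \emph{$k$-chain} if the following holds for every $t\in\{1,\dots,L\}$. Whenever a set $S$ has at least one cell in the layers $>t$ and at most $k$ cells in the layers $\ge t$, then $\E z_S=\E\,yz_S=0$.
\end{defin}

The set $S$ may contain any number of cells in the layers $<t$. Hence, even for someone who knows $v_1,\dots,v_{t-1}$, statistics of degree $k$ in the remaining coordinates reveal nothing beyond $v_t$. The next proposition extends this, up to a small error, to arbitrary statistics.

\begin{prop}\label{prop:one}
Given a $k$-chain, fix $t$ and $v_1,\dots,v_{t-1}$, and let $v_t,\dots,v_L$ be uniformly random. Let $q\ge2$, $B\ge1$, and $\rho=\sqrt{qB/D}\le1$. Let $\varphi_\alpha$ be finitely many $[0,1]$-valued functions of an example and let $W_\alpha\ge0$ be weights, all independent of $v_t,\dots,v_L$, such that
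\begin{equation}\label{eq:weights}
\sum_\alpha W_\alpha\varphi_\alpha\le1\ \text{ pointwise}\qquad\text{and}\qquad\sum_\alpha W_\alpha\le2^B\enspace.
\end{equation}
Then $G(v)=\sum_\alpha W_\alpha|P_v\varphi_\alpha-P_{v,t}\varphi_\alpha|$ satisfies $(\E_vG(v)^q)^{1/q}\le2\rho^{k+1}$.
\end{prop}

One may think of the $\varphi_\alpha$ as the indicators of the possible $B$-bit messages. Applying the proposition round by round shows that the output of an $R$-round protocol cannot tell whether the chain continues after layer $R+1$.

\begin{thm}\label{thm:chain}
Given a $k$-chain, run a protocol with $R<L$ rounds on examples from $P_v$, where $v$ is uniformly random. Suppose that $\rho=\sqrt{2LNmB/D}\le1$ and that the output is a $[0,1]$-valued function $\varphi$ of an example. Then for all $\tau>0$,
\[
\Pr\big(|P_v\varphi-P_{v,R+1}\varphi|>\tau\big)\le\Big(4Rcm+\frac2\tau\Big)\rho^{k+1}\enspace.
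\]
\end{thm}

The proofs of Proposition~\ref{prop:one} and Theorem~\ref{thm:chain} are given in Section~\ref{sec:proof}. It remains to find chains on which learning requires knowledge of many layers.

\section{Sample and Round Complexity}\label{sec:complexity}
Throughout this section $\eta\in(0,1)$ is fixed and $d$ is sufficiently large in terms of $\eta$. We consider resources that satisfy
\begin{equation}\label{eq:resources}
c\ge d\enspace,\qquad R\ge\ld^7d\enspace,\qquad\ld c\cdot\ld R\le\frac{\eta}{250}\,\ld^2d\enspace.
\end{equation}
The first two conditions only fix the parametrisation, since processors and rounds may be left unused. Equation~\ref{eq:resources} admits $c=d^\kappa$ and $R=\lfloor d^{\eta/(250\kappa)}\rfloor$ for every constant $\kappa\ge1$. It also admits any polylogarithmic number of rounds together with $c=d^{\gamma\ld d/\ld\ld d}$, for a suitable constant $\gamma>0$.

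\begin{thm}\label{thm:svm}
Let $\ell$ be the hinge loss or the absolute loss. For every protocol that satisfies Equation~\ref{eq:resources} and $mB\le d^{1-\eta}$, there is a distribution on $\pmo^d\times\pmo$ such that, with probability at least $1-1/d$, the output $f\colon\pmo^d\to\R$ has regret $\Q(f)>d^{-2/3}$.
\end{thm}

The chain behind this theorem is generated by Algorithm~\ref{alg:chain}. It has two ingredients. The first is a \emph{code}: vectors $b_1,\dots,b_{2N}\in\F_2^r$ assign to each $s\in\F_2^r$ the word $\chi(s)\in\pmo^{2N}$ with $\chi_i(s)=(-1)^{\langle s,b_i\rangle}$. The code is \emph{$k$-independent} if no non-empty set of at most $k$ of the $b_i$ sums to zero. In that case every non-empty product of at most $k$ distinct letters has mean zero for uniform $s$. Nevertheless, the all-ones word $\chi(0)$ is selected with probability $\delta=2^{-r}$. The second ingredient is a random \emph{amplitude} $\theta\in[-1,1]$ together with a sign $\sigma$, such that $\E\sigma\theta^e$ is positive for $e=1$ and zero for all other $e\in\{0,\dots,k\}$.

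\begin{algorithm}[t]
\caption{Hidden Chain for the Hinge Loss}\label{alg:chain}
\begin{algorithmic}[1]
\REQUIRE $k$-independent code $\chi$, distribution of $(\theta,\sigma)$ from Lemma~\ref{lm:amplitude}
\ENSURE biases $z\in[-1,1]^{L\times N}$ and label $y$
\STATE \textbf{draw} a link $j\in\{1,\dots,L\}$ and $s\in\F_2^r$ uniformly, and draw $(\theta,\sigma)$, all independently
\STATE \textbf{set} $z_{ji}=\theta\chi_i(s)$ and, if $j<L$, $z_{j+1,i}=-\theta\chi_{N+i}(s)$, for $i=1,\dots,N$
\STATE \textbf{set} all other biases to $0$
\STATE \textbf{set} $y=\sigma$ if $s=0$, and otherwise let $y$ be an independent uniform sign
\STATE \textbf{return} $(z,y)$
\end{algorithmic}
\end{algorithm}

Only the rare examples with $s=0$ carry information about the label. The code hides them among the others, and the amplitudes cancel their higher correlations with the label. The first-order correlation cannot be removed, as it is what a linear model gains. However, it telescopes along the chain and is visible only at the current front. A linear model with weights proportional to $L+1-j$ on layer $j$ gains on every link. It loses next to nothing on the remaining examples, because for a random label the expected hinge loss is constant on $[-1,1]$. A protocol, in contrast, gains on at most $R+1$ of the $L$ links. The details are in Appendix~\ref{app:svm}.

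For proper learners, label noise is not needed.

\begin{thm}\label{thm:halfspace}
Consider a protocol that satisfies Equation~\ref{eq:resources} and $mB\le d^{1-\eta}$ and outputs a half-space $x\mapsto\sign(\langle w,x\rangle+w_0)$. There are a distribution on $\pmo^d\times\pmo$ and a unit vector $w^*$, with $y\langle w^*,x\rangle\ge1$ on the whole support, such that with probability at least $1-1/d$ the output has classification error greater than $d^{-2/3}$.
\end{thm}

The proof is in Appendix~\ref{app:halfspace}. After scaling the examples to unit length, the margin is $d^{-1/2}$. The theorem also covers logistic regression. Indeed, the vector $(\ln d)w^*$ has logistic risk at most $1/d$, whereas the logistic risk of the output exceeds $d^{-2/3}\ln2$.

Many parallel learners access the data only through averages~\citep{chu}. This is formalised by \emph{statistical queries}~\citep{kearns}: the algorithm names a $[0,1]$-valued function of an example, and an oracle returns its expectation up to an additive \emph{tolerance}. The queries of one round are submitted together. Tolerance $1/c$ corresponds to a sample of size about $c^2$.

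\begin{thm}\label{thm:sq}
Let $c$ and $R$ satisfy Equation~\ref{eq:resources}. For a suitable oracle, the conclusions of Theorems~\ref{thm:svm} and~\ref{thm:halfspace} hold for every randomised algorithm that makes at most $2^{d^{1-\eta}}$ statistical queries of tolerance $1/c$ in $R$ rounds.
\end{thm}

The proof is in Appendix~\ref{app:sq}. The number of queries is close to the largest possible, since $2^{O(d\log d)}$ queries evaluate the risk on a fine net of the unit ball in a single round.

\section{Discussion and Future Work}\label{sec:discussion}
Distributed learners often exchange vectors of length $d$. \textbf{Are gradient methods and model averaging covered?} They are, whenever their guarantees rely only on population averages up to inverse-polynomial error. For gradients, Hessians and reweighted moments this is Theorem~\ref{thm:sq}. More generally, let $\varphi$ be a $[0,1]$-valued function of a whole chunk of size $m\le d^{1-\eta}$, such as one rescaled coordinate of a locally trained model. Let each of $O(\tau^{-2}\log Q)$ fresh processors write one bit, equal to $1$ with probability $\varphi$. By Hoeffding's inequality, $Q$ such expectations are then all estimated within $\tau$ with high probability. For polynomial $Q$ and $1/\tau$ this is a protocol with $B=1$ and polynomial $c$. Thus repeated averaging of polynomially bounded models needs polynomially many rounds, whichever base learner produces them.

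Interaction is particularly costly when data stays with its owners. \textbf{What follows for local privacy?} Suppose that each of $n$ users reports once, in one of $R$ rounds, through an $\alpha$-differentially private randomiser $K$. The rejection sampling of \citet{kasi} turns this into a protocol with $m=B=1$ and the same number of rounds. Fix an example $e_0$. For each user, take $\lceil\exp(\alpha)\ln(3n)\rceil$ processors and give each a public candidate $o\sim K(\cdot\mid e_0)$. A processor with example $e$ accepts its candidate with probability $\exp(-\alpha)K(o\mid e)/K(o\mid e_0)$. The first accepted candidate is distributed as the user's report, and with probability at least $2/3$ every user has one. Hence, for constant $\alpha$, polynomially many users need polynomially many rounds to succeed with probability $2/3$ in either of our tasks.

Our protocols are limited in communication and not in computation. \textbf{Can the limit on communication be dropped?} With $B=d+1$, polynomially many examples can be published at once, after which only a polynomial-time computation remains. The exponent $1-\eta$ is therefore essentially optimal. A lower bound against all parallel random access machines would separate NC from P, and we do not claim one.

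The Radon machine also spends quasi-polynomial resources. \textbf{How does it relate to the lower bound?} It transmits entire hypotheses and is not a protocol in our sense. Its guarantee concerns a dimension that is polylogarithmic in the sample complexity, and it works by raising the confidence of a base learner that already attains the desired accuracy. We consider a dimension that is polynomially related to the sample complexity. Our theorems show that in this regime the accuracy is out of reach for fast protocols even with success probability $2/d$.

Our results are one-sided. \textbf{What do they leave undecided?} We do not prove that quasi-polynomial data suffices for the hinge loss, and we have not optimised the constants. Theorem~\ref{thm:svm} uses label noise and the flat part of the loss, while Theorem~\ref{thm:halfspace} uses properness. Neither applies to improper learning on noise-free data or to improper learning with the logistic loss.

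\section{Conclusion and Related Work}\label{sec:related}
We have answered the question of \citet{kamp} in the negative for communication-bounded, statistical query and locally private algorithms. With polynomial data, none of them matches a support vector machine in polylogarithmically many rounds. For proper learners in these models, Theorem~\ref{thm:halfspace} also answers the question of \citet{long}.

On the algorithmic side, half-spaces with margin $\gamma$ can be learned in parallel time $\tilde O(1/\gamma)$~\citep{long}, and \citet{karmarkar} recently achieved depth $\tilde O(\gamma^{-2/3})$. With polynomially many rounds, both of our tasks can be solved by polynomially many statistical queries~\citep{fgv}. Lower bounds for many rounds are known for boosting with a black-box weak learner~\citep{long,karbasi} and for convex optimisation with oracles that return local information about the objective~\citep{nemirovski,smith,woodworth,bubeck}. These bounds do not constrain an algorithm that evaluates other statistics of the examples. Hierarchies of rounds for locally private protocols are known for pointer chasing~\citep{joseph}.

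Closest to our work are \citet{daniely} and, above all, \citet{dagan}. The latter prove that non-interactive learning of large-margin half-spaces needs exponentially many examples under privacy or communication constraints, and they give related bounds for convex losses. For a single round their half-space bound is stronger than ours. To our knowledge, no lower bound beyond polylogarithmically many rounds was known for learning linear models from arbitrary statistical queries.

Several of our tools are borrowed. Hiding a key by matching low moments is the standard route to statistical query lower bounds~\citep{fpv,dks}, and \citet{dagan} already combine a hidden sign vector with mixtures of biased distributions and rare large values. Chains that reveal one direction per round go back to \citet{nemirovski}. Hypercontractivity has been used to bound the information in short messages by \citet{gavinsky}, among others. Small $k$-wise independent spaces from linear codes are classical~\citep{abi}. The new element is a chain whose moments stay matched after conditioning on everything revealed so far, and on which a linear model outperforms every predictor that knows only a short prefix of the key.

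\section{Proof of Proposition~\ref{prop:one} and Theorem~\ref{thm:chain}}\label{sec:proof}
We use the Fourier expansion $h(x)=\sum_T\hat h(T)x_T$ on the cube, where $x_T=\prod_{a\in T}x_a$, and norms with respect to the uniform distribution. The hypercontractivity theorem~\citep[Chapter~9]{odonnell} states that for $1\le p\le2\le q$,
\begin{equation}\label{eq:hyper}
\|h\|_q^2\le\sum_T(q-1)^{|T|}\hat h(T)^2\qquad\text{and}\qquad\sum_T(p-1)^{|T|}\hat h(T)^2\le\|h\|_p^2\enspace.
\end{equation}
We first collect the properties of a single cell.

\begin{lm}\label{lm:cell}
We have $\hat\psi(\emptyset)=0$ and $|\hat\psi(T)|\le D^{-|T|/2}$ for all $T$. Moreover, there is $\mu\ge1/2$, depending only on $D$, such that a cell with bias $z\in[-1,1]$ satisfies
\[
\E g=\mu z\qquad\text{and}\qquad\E\exp(\lambda(g-\mu z))\le\exp(15\lambda^2)\quad\text{for }|\lambda|\le1\enspace.
\]
\end{lm}
\begin{proof}
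Let $\gamma=D^{-1/2}$. The function $\psi$ is the imaginary part of $\prod_a(\cos\gamma+\mathrm i\,\xi_a\sin\gamma)$. Hence $\hat\psi(T)$ is zero for even $|T|$ and has modulus $\cos^{D-|T|}\gamma\,\sin^{|T|}\gamma\le\gamma^{|T|}$ for odd $|T|$. In particular $\E g=\mu z$ with
\[
\mu=\sqrt D\,\sin\gamma\,\cos^{D-1}\gamma\ge\Big(1-\frac1{6D}\Big)\Big(1-\frac{D-1}{2D}\Big)\ge\frac12\enspace.
\]
For $|\lambda|\le1$ we have $e^{\lambda g}\le1+\lambda g+\frac12\lambda^2g^2e^{|g|}\le1+\lambda g+\lambda^2e^{2|g|}$. Since $\psi$ is odd, an even function has the same expectation for every bias, so $\E e^{2|g|}\le2e^2<15$. Thus $\E e^{\lambda g}\le\exp(\lambda\mu z+15\lambda^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Split an example into $(\zeta,x')$, where $\zeta$ consists of the label and the layers $<t$, and $x'$ consists of the layers $\ge t$. Let $v'=(v_t,\dots,v_L)$. The joint distribution of $(z,\zeta)$ does not depend on $v'$, and $\zeta$ has the same distribution under $P_v$ and $P_{v,t}$. Under $P_v$, the conditional density of $x'$ given $\zeta$ is
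\[
\sum_S\E[z_S\mid\zeta]\prod_{(j,i)\in S}\psi(x_{ji}\odot v_{ji})\enspace,
\]
where $S$ ranges over the sets of cells in the layers $\ge t$. Under $P_{v,t}$ only the sets inside layer $t$ remain. The difference of the two densities is therefore the sum over the sets $S$ with a cell in a layer $>t$.

Let $S$ be such a set with $|S|\le k$, and let $y_\zeta$ be the label in $\zeta$. By Bayes' rule, $\E[z_S\mid\zeta]$ is proportional to
\[
\E_{z,y}\Big[z_S\,(1+yy_\zeta)\prod_{j<t}\prod_i\big(1+z_{ji}\psi(x_{ji}\odot v_{ji})\big)\Big]\enspace.
\]
This is a linear combination of terms $\E z_{S\cup S'}$ and $\E\,yz_{S\cup S'}$ with $S'$ in the layers $<t$, so it vanishes by Definition~\ref{def:chain}. For all other sets we use $|\E[z_S\mid\zeta]|\le1$.

A Fourier character $T$ arises only from the set $S$ of cells that it meets, and $|S|\le|T|$. By Lemma~\ref{lm:cell}, the difference of the densities thus equals $\sum_{|T|>k}a_\zeta(T)x'_Tv'_T$, with coefficients $|a_\zeta(T)|\le D^{-|T|/2}$ that do not depend on $v'$. Writing $\varphi_{\alpha,\zeta}=\varphi_\alpha(\zeta,\cdot)$, we obtain
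\[
P_v\varphi_\alpha-P_{v,t}\varphi_\alpha=\E_\zeta\,h_{\alpha,\zeta}(v')\enspace,\qquad h_{\alpha,\zeta}(v')=\sum_{|T|>k}a_\zeta(T)\,\hat\varphi_{\alpha,\zeta}(T)\,v'_T\enspace.
\]
Let $p=1+1/B$. Since $q/D=\rho^2(p-1)$, the two inequalities in Equation~\ref{eq:hyper} give
\[
\|h_{\alpha,\zeta}\|_q^2\le\sum_{|T|>k}\rho^{2|T|}(p-1)^{|T|}\hat\varphi_{\alpha,\zeta}(T)^2\le\rho^{2(k+1)}\|\varphi_{\alpha,\zeta}\|_p^2\enspace.
\]
As $0\le\varphi_\alpha\le1$, we have $\|\varphi_{\alpha,\zeta}\|_p\le\|\varphi_{\alpha,\zeta}\|_1^{1/p}$. H\"older's inequality and Equation~\ref{eq:weights} yield, for every $\zeta$,
\[
\sum_\alpha W_\alpha\|\varphi_{\alpha,\zeta}\|_1^{1/p}\le\Big(\sum_\alpha W_\alpha\Big)^{1-1/p}\Big(\sum_\alpha W_\alpha\|\varphi_{\alpha,\zeta}\|_1\Big)^{1/p}\le2^{B/(B+1)}\le2\enspace.
\]
The claim follows from $\|G\|_q\le\E_\zeta\sum_\alpha W_\alpha\|h_{\alpha,\zeta}\|_q$.
\end{proof}

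Next we pass from single examples to chunks. The other examples of a chunk depend on the unknown part of the key, and we remove this dependence by a change of measure.

\begin{lm}\label{lm:chunk}
In the setting of Proposition~\ref{prop:one} with $q=2LNm$, let the $\varphi_\alpha$ be functions of $m$ examples. Then
\[
\E_v\sum_\alpha W_\alpha\big|P_v^m\varphi_\alpha-P_{v,t}^m\varphi_\alpha\big|\le4m\rho^{k+1}\enspace.
\]
\end{lm}
\begin{proof}
Write $P_v^m-P_{v,t}^m=\sum_{e=1}^mP_v^{e-1}\otimes(P_v-P_{v,t})\otimes P_{v,t}^{m-e}$ and consider the $e$-th term. Let $Z$ denote the other $m-1$ examples and let $\Lambda_v(Z)$ be their density relative to the uniform distribution. One example has density at most $2^{LN+1}$, so $\Lambda_v\le2^q$. For fixed $Z$, the $\varphi_\alpha$ are functions of one example that satisfy Equation~\ref{eq:weights}. Let $G_Z(v)$ be the corresponding quantity of Proposition~\ref{prop:one}. With $Z$ and $v_t,\dots,v_L$ independent and uniform, the $e$-th term contributes at most
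\[
\E[\Lambda_v(Z)G_Z(v)]\le\big(\E[\Lambda_v(Z)G_Z(v)^q]\big)^{1/q}\le2\big(\E\,G_Z(v)^q\big)^{1/q}\le4\rho^{k+1}\enspace.
\]
The first step is Jensen's inequality, using $\E\Lambda_v(Z)=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
Fix all coins of the protocol. For a board $\pi$, let $A_i(\pi)$ be the set of chunks that are consistent with the messages of processor $i$ on $\pi$. Let $A_i(\pi,o)$ be the subset on which its next message is $o$. Given the key and the board $\pi$, the chunks are independent, and chunk $i$ is distributed as $P_v^m$ conditioned on $A_i(\pi)$. Hence the messages of the next round are independent, and processor $i$ writes $o$ with probability
\[
P_v^m(A_i(\pi,o))\,/\,P_v^m(A_i(\pi))\enspace.
\]
The product of these probabilities over the messages of $i$ on a board $\pi$ is $P_v^m(A_i(\pi))$.

Define an \emph{ideal} board by the same rule, but with $P_{v,t}$ in place of $P_v$ in round $t$. If a denominator vanishes, a fixed message is written. The distribution of the first $t$ rounds of the ideal board depends only on $v_1,\dots,v_t$. For each key we couple the real and the ideal board as follows. As long as they agree, the two messages of each processor are coupled maximally, independently across processors. Afterwards the boards evolve independently.

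Fix a round $t$ and a processor $i$. For a board $\pi$ of $t-1$ rounds, let $W(\pi)$ be the product of the ideal probabilities of all messages on $\pi$ written by processors other than $i$. It depends only on $v_1,\dots,v_{t-1}$. In a maximal coupling, both messages equal $o$ with the smaller of the two probabilities of $o$. Therefore both boards equal $\pi$ with probability at most $W(\pi)P_v^m(A_i(\pi))$.

For non-negative vectors $a,b$ with sums $\bar a,\bar b>0$, the triangle inequality gives
\[
\bar a\cdot\frac12\sum_o\Big|\frac{a_o}{\bar a}-\frac{b_o}{\bar b}\Big|\le\frac12\sum_o|a_o-b_o|+\frac12|\bar a-\bar b|\le\sum_o|a_o-b_o|\enspace.
\]
If $\bar b=0$, the right-hand side equals $\bar a$ and bounds $\bar a$ times any total variation distance. Thus the probability that the boards agree before round $t$ and that the two messages of $i$ differ in round $t$ is at most
\begin{equation}\label{eq:disagree}
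\sum_{\pi,o}W(\pi)\,\big|P_v^m(A_i(\pi,o))-P_{v,t}^m(A_i(\pi,o))\big|\enspace.
\end{equation}

We check Equation~\ref{eq:weights} for the weights $W(\pi)$ and the indicators of the sets $A_i(\pi,o)$. Let all processors except $i$ follow the ideal rule. If $i$ follows the protocol on a fixed chunk $Z$, the outcome $(\pi,o)$ has probability $W(\pi)\mathbf 1[Z\in A_i(\pi,o)]$, so these numbers sum to one. If $i$ writes uniformly random bits, the outcome $(\pi,o)$ has probability at least $2^{-B}W(\pi)$, so $\sum_{\pi,o}W(\pi)\le2^B$. By Lemma~\ref{lm:chunk}, the expectation of~(\ref{eq:disagree}) over the key is at most $4m\rho^{k+1}$. Summing over $t$ and $i$, the final boards differ with probability at most $4Rcm\rho^{k+1}$.

Finally, let $\tilde\varphi$ be the output computed from the ideal board. Conditioned on $\tilde\varphi$ and $v_1,\dots,v_R$, the parts $v_{R+1},\dots,v_L$ are still uniform. Proposition~\ref{prop:one} with $t=R+1$ and a single function of weight one gives $\E|P_v\tilde\varphi-P_{v,R+1}\tilde\varphi|\le2\rho^{k+1}$. Markov's inequality completes the proof.
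\end{proof}

\appendix
\section{Theory}

\subsection{Choice of Parameters}\label{app:parameters}
Write $c=d^\kappa$. Equation~\ref{eq:resources} says that $\kappa\ge1$ and $\ld^7d\le R\le d^{\eta/(250\kappa)}$. We choose
\[
k=2\lceil10\kappa/\eta\rceil\,,\quad L=\lfloor d^{1/(10k)}\rfloor\,,\quad N=L^4\,,\quad D=\lfloor d/L^5\rfloor\,,\quad r=\lceil k\ld(2N)\rceil+2\,,\quad\delta=2^{-r}\,.
\]
Then $k$ is even and $20\kappa/\eta\le k\le22\kappa/\eta$, so $L\ge\lfloor R^{25/22}\rfloor$. For large $d$ this implies
\begin{equation}\label{eq:parameters}
L\ge50(R+1)\ge\ld^7d\enspace,\qquad\kappa\le k\le\ld d\enspace,\qquad\delta\ge\frac1{8(2L^4)^k}\ge L^{-5k}\ge d^{-1/2}\enspace,
\end{equation}
where $k\le\ld d$ follows from $L\ge2$. Moreover $L^{10}\le d^{\eta/20}$ and $D\ge d/(2L^5)$. The quantity $\rho$ of Theorem~\ref{thm:chain} therefore satisfies $\rho^2\le4L^{10}d^{-\eta}\le d^{-\eta/2}$, and hence $\rho^{k+1}\le d^{-5\kappa}$. Since $R,m\le d$, Theorem~\ref{thm:chain} with $\tau=1/d$ gives, for every $k$-chain and a uniformly random key,
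\begin{equation}\label{eq:blind}
\Pr\big(|P_v\varphi-P_{v,R+1}\varphi|>1/d\big)\le6d^{\kappa+2-5\kappa}\le6d^{-2}\enspace.
\end{equation}
In each proof below we show that the learner fails with probability at least $1-1/d$ for a random key. The same then holds for some fixed key.

The code will be obtained by drawing $b_1,\dots,b_{2N}\in\F_2^r$ independently and uniformly. We use two facts about this random code.
\begin{enumerate}
\item[(C1)] It is $k$-independent with probability at least $1-(2N)^k2^{-r}\ge3/4$. By Markov's inequality, for every non-negative function of the code there is thus a $k$-independent code on which the function is at most twice its mean.
\item[(C2)] For each $s\ne0$, the word $\chi(s)$ is uniform on $\pmo^{2N}$. The density of $U_z$ is affine in each bias, and in our constructions distinct cells use distinct letters. So averaging $U_z$ over the code amounts to replacing the letters of $\chi(s)$ by zero.
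\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:svm}}\label{app:svm}
We begin with the amplitudes. Most of their mass is at $\pm\theta_0$, and a little mass further out cancels the higher moments.

\begin{lm}\label{lm:amplitude}
Let $k\ge2$ be even and $\theta_0=1/(16k^2)$. There are $\Omega\in[1,2]$ and a finitely supported random pair $(\theta,\sigma)\in[-1,1]\times\pmo$ such that $\E\sigma\theta^e=0$ for $e\in\{0,2,3,\dots,k\}$, and
\[
\E\sigma\theta\ge\frac{7\theta_0}{8\Omega}\enspace,\qquad\E(|\theta|-\theta_0)_+\le\frac{\theta_0}{8\Omega}\enspace.
\]
\end{lm}
\begin{proof}
Let $\theta_i=\cos\frac{(2i-1)\pi}{2k}$, $i=1,\dots,k$, be the Chebyshev nodes. Since $k$ is even, $|\theta_i|\ge\sin\frac\pi{2k}\ge1/k$. By the discrete orthogonality of the Chebyshev polynomials $T_e$, the Lagrange basis polynomials of these nodes are $p_i(\theta)=\frac1k\big(1+2\sum_{e=1}^{k-1}T_e(\theta_i)T_e(\theta)\big)$. Hence $|p_i|\le2$ on $[-1,1]$.

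Put $\omega_0=1$ and $\omega_i=-\theta_0^2\,p_i(\theta_0)/\theta_i^2$ for $i\ge1$. Interpolating $\theta^{e-2}$ at $\theta_0$ shows that $\sum_{i=0}^k\omega_i\theta_i^e=0$ for $2\le e\le k$. Furthermore,
\[
\sum_{i\ge1}|\omega_i\theta_i|\le2k^2\theta_0^2=\theta_0/8\qquad\text{and}\qquad\Omega:=\sum_{i\ge0}|\omega_i|\le1+k\theta_0/8\le2\enspace.
\]
Draw $i\in\{0,\dots,k\}$ with probability $|\omega_i|/\Omega$ and an independent uniform sign $\nu$. Let $\theta=\nu\theta_i$ and $\sigma=\nu\sign\omega_i$. Then $\E\sigma\theta^e$ is zero for even $e$ and equals $\Omega^{-1}\sum_i\omega_i\theta_i^e$ for odd $e$. All claims follow.
\end{proof}

\begin{lm}\label{lm:ischain}
For a $k$-independent code, Algorithm~\ref{alg:chain} generates a $k$-chain.
\end{lm}
\begin{proof}
Let $t$ and $S$ be as in Definition~\ref{def:chain}. Link $j$ biases only the layers $j$ and $j+1$. As $S$ has a cell in a layer $>t$, the product $z_S$ is identically zero if $S$ also has a cell in a layer $<t$. Otherwise $1\le|S|\le k$.

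Given $j$ and $\theta$, the product $z_S$ is then zero or a constant times a product of $|S|$ distinct letters, so $\E z_S=0$. Only $s=0$ contributes to $\E\,yz_S$, and the contribution of each link is a multiple of $\E\sigma\theta^{|S|}$. This vanishes unless $S$ is a single cell, in a layer $l>t$. In that case link $l$ contributes $\delta\,\E\sigma\theta/L$, link $l-1$ contributes its negative, and the other links contribute zero.
\end{proof}

\begin{lm}\label{lm:comparator}
There is a $k$-independent code such that, for every key $v$, some linear function $f^*(x)=\langle w^*,x\rangle$ with $\|w^*\|_2\le1$ has hinge risk and absolute risk at most $1-\delta/8$ under $P_v$.
\end{lm}
\begin{proof}
With $\mu$ from Lemma~\ref{lm:cell}, let
\[
f^*(x)=\sum_{j,i}a_j\,g(x_{ji}\odot v_{ji})\enspace,\qquad a_j=\frac{L+1-j}{2\mu\theta_0N}\le\frac{L}{\theta_0N}\enspace.
\]
Then $\|w^*\|_2^2=\sum_{j,i}a_j^2\le V$, where $V:=L^3/(\theta_0^2N)=256k^4/L\le256/\ld^3d\le1$. The joint distribution of $(f^*(x),y)$ does not depend on the key.

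We first bound the fluctuation $Y=f^*-\E[f^*\mid z]$ for fixed biases $z$. Let $\lambda=1/(60V)$. Then $\lambda\ge1$ and $\lambda a_j\le\theta_0/(60L^2)\le1$. Using $u_+\le e^{\lambda u}$, Lemma~\ref{lm:cell} and the independence of the cells, we get
\begin{equation}\label{eq:overflow}
\E\big[(|Y|-\tfrac12)_+\mid z\big]\le2\exp\big(15\lambda^2V-\lambda/2\big)=2\exp\Big(-\frac1{240V}\Big)\le d^{-2}\enspace.
\end{equation}
Both losses are at most $1-yf^*+2(|f^*|-1)_+$. We evaluate this bound separately for $s\ne0$ and $s=0$.

Given $s\ne0$, the label is an independent uniform sign, so $yf^*$ has mean zero. By (C2), the average of $\E[(|f^*|-1)_+\mid s\ne0]$ over the random code is its value for $z=0$. This is at most $d^{-2}$ by Equation~\ref{eq:overflow}. By (C1) we can fix a $k$-independent code for which it is at most $2d^{-2}$.

Given $s=0$, we have $\E[f^*\mid z]=\mu N\theta(a_j-a_{j+1})=\theta/(2\theta_0)$ on every link, where $a_{L+1}=0$. Hence $\E[yf^*\mid s=0]\ge7/(16\Omega)$. Moreover,
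\[
(|f^*|-1)_+\le\frac{(|\theta|-\theta_0)_+}{2\theta_0}+(|Y|-\tfrac12)_+\enspace,
\]
which has conditional expectation at most $1/(16\Omega)+d^{-2}$. Altogether, the risk is at most
\[
1-\frac{7\delta}{16\Omega}+\frac{2\delta}{16\Omega}+6d^{-2}\le1-\frac{5\delta}{32}+6d^{-2}\le1-\frac\delta8\enspace.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:svm}]
Use Algorithm~\ref{alg:chain} with the code of Lemma~\ref{lm:comparator} and a random key. Let $\bar f$ be the output of the protocol clipped to $[-1,1]$, and let $\varphi(x,y)=(1-y\bar f(x))/2$. Both losses of $f$ are at least $2\varphi$.

Under $P_{v,R+1}$, the label is uniform and independent of $x$ given $s\ne0$. The same is true given $s=0$ and $j>R+1$, since then $x$ is uniform and $\E\sigma=0$. The remaining event has probability $\delta(R+1)/L\le\delta/50$. Hence $2P_{v,R+1}\varphi\ge1-\delta/50$ for every predictor $f$.

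By Lemma~\ref{lm:ischain} and Equation~\ref{eq:blind}, with probability at least $1-6d^{-2}$ the risk of $f$ under $P_v$ is at least $1-\delta/50-2/d$. Lemma~\ref{lm:comparator} and Equation~\ref{eq:parameters} then give $\Q(f)\ge\delta/10-2/d>d^{-2/3}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:halfspace}}\label{app:halfspace}
Let $\beta=1/(2(L-1))$. Draw a link $j\in\{1,\dots,L-1\}$, a vector $s\in\F_2^r$ and a label $y$, independently and uniformly. Start from biases that equal $\beta$ in layer $1$ and $0$ elsewhere. For $i=1,\dots,N$, add $-\chi_i(s)/2$ to cell $(j,i)$ and $\chi_{N+i}(s)/2$ to cell $(j+1,i)$. Call the result $\tilde z$ and let $z=y\tilde z$. Since $\psi$ is odd, given $\tilde z$ the vector $yx\odot v$ has distribution $U_{\tilde z}$ and is independent of $y$.

\begin{lm}\label{lm:margin}
There is a code for which $(z,y)$ is a $k$-chain and, for every key, the unit vector $w^*=v/\sqrt{LND}$ satisfies $P_v(y\langle w^*,x\rangle<1)\le2\exp(-L/3840)$.
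\end{lm}
\begin{proof}
Suppose that the code is $k$-independent, and let $t$ and $S$ be as in Definition~\ref{def:chain}. It suffices to show that $\E[\tilde z_S\mid j]=0$ for all $j$. Fix a cell of $S$ in a layer $>t$. Its bias is zero unless it lies in layer $j$ or $j+1$, which forces $j\ge t$. In that case at most $k$ cells of $S$ carry a letter, and the bias of the fixed cell is a multiple of its letter. Thus $\tilde z_S$ is a linear combination of non-empty products of at most $k$ distinct letters and has mean zero.

Let $H=\sum_{j,i}g(yx_{ji}\odot v_{ji})$, so that $y\langle w^*,x\rangle=H/\sqrt{LN}$. For $s=0$ the biases $\tilde z$ sum to $\beta N$. By (C2), the same holds for $s\ne0$ after averaging over the random code. In both cases $H$ has mean $\mu\beta N\ge N/(4L)$. Lemma~\ref{lm:cell} with $\lambda=1/(240L^2)$ gives, on average over the code,
\[
\Pr\Big(H<\frac N{8L}\Big)\le\exp\Big(15\lambda^2LN-\frac{\lambda N}{8L}\Big)=\exp\Big(-\frac L{3840}\Big)\enspace.
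\]
If $H\ge N/(8L)$, then $y\langle w^*,x\rangle\ge\sqrt L/8\ge1$. The claim follows from (C1).
\end{proof}

Once the end of the chain is cut off, the rare examples can no longer be separated.

\begin{lm}\label{lm:inseparable}
Under $P_{v,R+1}$, every half-space has error at least $\delta/(256L)$.
\end{lm}
\begin{proof}
A constant classifier has error $1/2$, so let $w\ne0$. Consider the $L-1$ bias vectors $\tilde z$ with $s=0$, with the layers $>R+1$ set to zero. Their entries lie in $[-\frac12,\frac12]$. They sum to zero: in layer $1$ the sum is $(L-1)\beta-\frac12=0$, in each of the layers $2,\dots,R+1$ two consecutive links cancel, and $R+1<L$. The conditional mean of $\langle w,yx\rangle$ is linear in $\tilde z$. Hence it is at most zero for some link $j$. Condition on this link and on $s=0$, an event of probability at least $\delta/L$.

Write $\langle w,yx\rangle=\sum_CX_C$ as a sum of independent contributions of the cells $C$, and let $w_C$ be the restriction of $w$ to $C$. Even moments of $X_C$ do not depend on the bias. Therefore $\E X_C^2=\|w_C\|_2^2$ and $\E X_C^4\le3\|w_C\|_2^4$, while $|\E X_C|\le\|w_C\|_2/2$. So $X_C-\E X_C$ has variance between $\frac34\|w_C\|_2^2$ and $\|w_C\|_2^2$, and fourth moment at most $(3^{1/4}+\frac12)^4\|w_C\|_2^4\le16\|w_C\|_2^4$. The centred sum $Y$ thus satisfies $\E Y^2\ge\frac34\|w\|_2^2$ and $\E Y^4\le16\|w\|_2^4$.

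By H\"older's inequality, $\E Y=0$, and the Cauchy--Schwarz inequality,
\[
\frac{(\E Y^2)^3}{\E Y^4}\le(\E|Y|)^2=4\big(\E(-Y)_+\big)^2\le4\Pr(Y<0)\,\E Y^2\enspace.
\]
Hence $\langle w,yx\rangle<0$ with probability at least $9/1024>1/128$. Independently, $yw_0\le0$ with probability at least $1/2$. If both events occur, the example is misclassified.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:halfspace}]
Let $P'_v$ be $P_v$ conditioned on $y\langle w^*,x\rangle\ge1$. By Lemma~\ref{lm:margin} and Equation~\ref{eq:parameters}, the total variation distance between $P_v$ and $P'_v$ is at most $2\exp(-L/3840)\le1/(cd^3)$. The $cm$ examples drawn from the two distributions can therefore be coupled to coincide with probability at least $1-d^{-2}$.

Apply Equation~\ref{eq:blind} to the indicator $\varphi$ of a mistake of the output. By Lemma~\ref{lm:inseparable}, when the protocol runs on $P'_v$ with a random key, with probability at least $1-7d^{-2}$ its error under $P'_v$ is at least $\delta/(256L)-2/d$. This exceeds $d^{-2/3}$ because $\delta\ge d^{-1/2}$ and $L\le d^{1/200}$.
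\end{proof}

\subsection{Proof of Theorem~\ref{thm:sq}}\label{app:sq}
\begin{proof}
Use the parameters of Appendix~\ref{app:parameters} for $m=\lfloor d^{1-\eta}\rfloor$ and $B=1$, and either of the two chains. Then $q=2LNm\ge d^{1-\eta}+2\ld d$ and $\rho^{k+1}\le d^{-5\kappa}$. Fix the coins of the algorithm and draw the key uniformly.

Consider the run in which every query $\varphi$ of round $t$ is answered by $P_{v,t}\varphi$. In this run, the queries of round $t$ depend only on $v_1,\dots,v_{t-1}$. By Proposition~\ref{prop:one} and Markov's inequality for the $q$-th moment, each of them satisfies
\[
\Pr\Big(|P_v\varphi-P_{v,t}\varphi|>\frac1{2c}\Big)\le\big(4c\rho^{k+1}\big)^q\le2^{-q}\enspace.
\]
By the union bound, with probability at least $1-d^{-2}$ all answers are within $1/(2c)$ of $P_v\varphi$. They are then valid for tolerance $1/c$, both for $P_v$ and for $P'_v$. Our oracle gives these answers whenever they are valid, and the true expectation otherwise.

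The output of the run depends only on $v_1,\dots,v_R$. Let $\varphi$ be the function associated with it in the proof of Theorem~\ref{thm:svm} or Theorem~\ref{thm:halfspace}. By Proposition~\ref{prop:one} with $t=R+1$, we have $|P_v\varphi-P_{v,R+1}\varphi|\le1/d$ except with probability $2d\rho^{k+1}\le d^{-2}$. Thus Equation~\ref{eq:blind} holds for the algorithm, and the rest of both proofs is unchanged.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Alon et~al.(1986)]{abi}
N.~Alon, L.~Babai, and A.~Itai.
A fast and simple randomized parallel algorithm for the maximal independent set problem.
\emph{Journal of Algorithms}, 7(4):567--583, 1986.

\bibitem[Bubeck et~al.(2019)]{bubeck}
S.~Bubeck, Q.~Jiang, Y.~T. Lee, Y.~Li, and A.~Sidford.
Complexity of highly parallel non-smooth convex optimization.
In \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem[Chu et~al.(2006)]{chu}
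C.-T. Chu, S.~K. Kim, Y.-A. Lin, Y.~Yu, G.~Bradski, A.~Y. Ng, and K.~Olukotun.
Map-reduce for machine learning on multicore.
In \emph{Advances in Neural Information Processing Systems}, 2006.

\bibitem[Dagan and Feldman(2020)]{dagan}
Y.~Dagan and V.~Feldman.
Interaction is necessary for distributed learning with privacy or communication constraints.
In \emph{Symposium on Theory of Computing}, 2020.

\bibitem[Daniely and Feldman(2019)]{daniely}
A.~Daniely and V.~Feldman.
Locally private learning without interaction requires separation.
In \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem[Diakonikolas et~al.(2017)]{dks}
I.~Diakonikolas, D.~M. Kane, and A.~Stewart.
Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures.
In \emph{Symposium on Foundations of Computer Science}, 2017.

\bibitem[Feldman et~al.(2017)]{fgv}
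V.~Feldman, C.~Guzm\'an, and S.~Vempala.
Statistical query algorithms for mean vector estimation and stochastic convex optimization.
In \emph{Symposium on Discrete Algorithms}, 2017.

\bibitem[Feldman et~al.(2015)]{fpv}
V.~Feldman, W.~Perkins, and S.~Vempala.
On the complexity of random satisfiability problems with planted solutions.
In \emph{Symposium on Theory of Computing}, 2015.

\bibitem[Gavinsky et~al.(2007)]{gavinsky}
D.~Gavinsky, J.~Kempe, I.~Kerenidis, R.~Raz, and R.~de~Wolf.
Exponential separations for one-way quantum communication complexity, with applications to cryptography.
In \emph{Symposium on Theory of Computing}, 2007.

\bibitem[Joseph et~al.(2020)]{joseph}
M.~Joseph, J.~Mao, and A.~Roth.
Exponential separations in local differential privacy.
In \emph{Symposium on Discrete Algorithms}, 2020.

\bibitem[Kamp et~al.(2017)]{kamp}
M.~Kamp, M.~Boley, O.~Missura, and T.~G\"artner.
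Effective parallelisation for machine learning.
In \emph{Advances in Neural Information Processing Systems}, 2017. arXiv:1810.03530.

\bibitem[Karbasi and Larsen(2024)]{karbasi}
A.~Karbasi and K.~G. Larsen.
The impossibility of parallelizing boosting.
In \emph{Algorithmic Learning Theory}, 2024.

\bibitem[Karmarkar et~al.(2026)]{karmarkar}
I.~Karmarkar, L.~O'Carroll, and A.~Sidford.
Fast, parallel, query-efficient binary classification.
arXiv:2607.04062, 2026.

\bibitem[Kasiviswanathan et~al.(2011)]{kasi}
S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith.
What can we learn privately?
\emph{SIAM Journal on Computing}, 40(3):793--826, 2011.

\bibitem[Kearns(1998)]{kearns}
M.~Kearns.
Efficient noise-tolerant learning from statistical queries.
\emph{Journal of the ACM}, 45(6):983--1006, 1998.

\bibitem[Long and Servedio(2013)]{long}
P.~M. Long and R.~A. Servedio.
Algorithms and hardness results for parallel large margin learning.
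\emph{Journal of Machine Learning Research}, 14:3105--3128, 2013.

\bibitem[Nemirovski(1994)]{nemirovski}
A.~Nemirovski.
On parallel complexity of nonsmooth convex optimization.
\emph{Journal of Complexity}, 10(4):451--463, 1994.

\bibitem[O'Donnell(2014)]{odonnell}
R.~O'Donnell.
\emph{Analysis of Boolean Functions}.
Cambridge University Press, 2014.

\bibitem[Smith et~al.(2017)]{smith}
A.~Smith, A.~Thakurta, and J.~Upadhyay.
Is interaction necessary for distributed private learning?
In \emph{IEEE Symposium on Security and Privacy}, 2017.

\bibitem[Woodworth et~al.(2018)]{woodworth}
B.~Woodworth, J.~Wang, A.~Smith, B.~McMahan, and N.~Srebro.
Graph oracle models, lower bounds, and gaps for parallel stochastic optimization.
In \emph{Advances in Neural Information Processing Systems}, 2018.
\end{thebibliography}
\end{document}
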